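# When the Rate of Change Changes: Brownian Restless Bandits with Hidden Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic multi-armed bandit problem of Slivkins and Upfal, the expected rewards of $k$ arms follow independent Brownian motions with volatility $\sigma$, reflected in $[0,1]$. In the *state-informed* version the player sees the expected reward of the arm it plays. For moderate $k$ the optimal long-run regret per round is $\tilde\Theta(k\sigma^2)$. An unknown volatility does no harm as long as it is constant, because it can be learned.

We show that this guarantee is lost when the volatility changes over time. This happens even if all arms share one volatility sequence, fixed in advance, so that the arm being played supplies free samples of it. If only the long-run root mean square of the volatility is bounded by $\sigma$, and $2\le k\le 1/\sigma$, the minimax regret is $\tilde\Theta(k^{1/5}\sigma^{6/5})$. If the volatility is announced after each round, it is $\tilde\Theta(k\sigma^2)$ again.

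More generally, fix $p\ge2$ and an integer $d\ge1$. Suppose the long-run $p$-th power mean of the volatility is at most $\sigma$, and the volatility may change only after rounds divisible by $d$. For $2\le k\le1/\sigma$ we prove a lower bound of $\Omega(k^{\theta-1}\sigma^\theta)$, where
$$\frac1\theta=\max\Big\{\frac12,\ \frac1p+\frac1{p+d}\Big\},$$
and give an algorithm that matches it up to logarithmic factors. For $d=1$, the rate $\tilde O(k\sigma^2)$ survives exactly when $p\ge(3+\sqrt{17})/2$.

## 1 Introduction

A bandit algorithm in a drifting environment can never stop exploring, and how often it should explore depends on how fast the environment moves. Slivkins and Upfal (2008) made this quantitative. They let the *state* (expected reward) of each arm follow a reflected Brownian motion with volatility $\sigma$, and compared the algorithm to the currently best arm. For the state-informed version they proved that the regret per round is $\Omega(k\sigma^2)$, and that $\tilde O(k\sigma^2)$ is achievable when $k<\sigma^{-\gamma}$ for some $\gamma<1/2$. Their algorithm revisits an arm when enough time has passed for it to have caught up with the best one. They also observe that the volatility need not be known, since a static parameter can be estimated at negligible cost.

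In the applications behind the model, however, volatility is not static. Prices have calm days and turbulent ones, and a standard way to describe them is to run a Brownian motion on an uneven clock (Clark, 1973). Elapsed time then says little about how far an arm has moved.

There is a natural remedy when turbulence affects all arms at once: watch the arm being played, and explore when it starts to move. These observations are exact and cost nothing, so one might expect them to restore the $\tilde O(k\sigma^2)$ guarantee. We determine how much they are worth. They give a polynomial improvement over the $O(k\sigma)$ regret of exploring on a fixed schedule, but in general they fall polynomially short of $k\sigma^2$.

Later work on drifting arms includes Slivkins (2014), who treats the version with noisy feedback, and Chen et al. (2023), who treat autoregressive states. Both rely on a bound on the rate of change that holds at all times. Learning volatility is a familiar theme in the study of human decisions (Behrens et al., 2007; Piray, 2026), where the aim is to model behavior. Worst-case models restrict the number of changes (Garivier and Moulines, 2008) or their total size (Besbes et al., 2014). Their lower bounds hide a change in an arm that is not being played.

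The closest work on the remedy above is that of Mukherjee and Maillard (2019) and Komiyama et al. (2024). They show that forced exploration is unnecessary under *global* changes, that is, when a change is guaranteed to show in every arm. Our changes are global only in distribution: all arms draw their increments from the same law, but one increment may happen to be small. This difference alone changes the exponent of the regret. We know of no earlier lower bound for our setting beyond $\Omega(k\sigma^2)$.

### 1.1 The dynamic MAB problem with hidden volatility

Let $f(x)$ be the distance from $x$ to the nearest even integer. This map is 1-Lipschitz and folds the line onto $[0,1]$. An instance is a deterministic *volatility sequence* $\sigma_1,\sigma_2,\ldots\ge0$. There are $k\ge2$ arms, and the state of arm $i$ in round $t$ is
$$\mu_i(t)=f(B_i(t)),\qquad B_i(t)=B_i(t-1)+\sigma_tZ_i(t).$$
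The $B_i(0)$ are uniform on $[0,2]$, the $Z_i(t)$ are standard normal, and all of these are independent. Thus the arms are independent, and in every round each state is uniform on $[0,1]$. A constant sequence gives the model of Slivkins and Upfal with equal volatilities.

In each round a possibly randomized algorithm plays an arm and sees its state. It does not see $\sigma_t$. We take the reward to be the state itself, since an additional noisy sample of it would carry no information.

**Definition 1.1.** Let $\sigma\in(0,\frac13]$, let $p\ge2$, and let $d\ge1$ be an integer. A volatility sequence is *admissible* if it is constant on each *block* $\{jd+1,\dots,(j+1)d\}$, $j\ge0$, and
$$\limsup_{T\to\infty}\ \sup_{t_0}\ \frac1T\sum_{t=t_0+1}^{t_0+T}\sigma_t^p\ \le\ \sigma^p .$$

The basic case is $p=2$, $d=1$, where only the average variance per round is bounded. A larger $p$ makes bursts rarer, and a larger $d$ makes them last longer.

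Write $\Delta_i(t)=\max_j\mu_j(t)-\mu_i(t)$. We use the objective of Slivkins and Upfal.

**Definition 1.2.** If an algorithm plays arm $I_t$ in round $t$, its *steady-state regret* is
$$\limsup_{T\to\infty}\ \sup_{t_0}\ \frac1T\sum_{t=t_0+1}^{t_0+T}\mathbb E[\Delta_{I_t}(t)].$$

The *minimax regret* is the infimum over algorithms of the supremum of this quantity over admissible sequences. Define $\theta\in[\frac65,2]$ and the rate $\rho$ by
$$\frac1\theta=\max\Big\{\frac12,\ \frac1p+\frac1{p+d}\Big\},\qquad \rho=\sigma\,\min(1,k\sigma)^{\theta-1}.$$
For $k\le1/\sigma$ we have $\rho=k^{\theta-1}\sigma^\theta$. Hidden constants may depend on $p$ and $d$, but not on $k$ or $\sigma$. A tilde hides a fixed power of $\log\frac1\sigma$.

### 1.2 Results: the lower bound

**Theorem 1.3.** *For every algorithm, even one that knows $k,\sigma,p$ and $d$, there is an admissible volatility sequence with at most three distinct values on which the steady-state regret is $\Omega(\rho)$.*

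Here is the idea for $k=2$, $p=2$, $d=1$. The volatility budget allows a *shock* of constant size once in $\sigma^{-2}$ rounds. It also allows a *decoy* of size $\varepsilon=\sigma\sqrt\tau$ once in $\tau$ rounds. With probability about $\varepsilon$, a shock moves the played arm so little that it looks like a decoy. An algorithm that explores after every decoy pays about $1/\tau$ per round. One that ignores decoys misses shocks at rate $\sigma^2\varepsilon$ and pays about $\tau$ for each. The two costs meet at $\tau=\sigma^{-6/5}$.

So the environment can manufacture observation noise in a problem that has none, and it can pay for that noise from the same budget as the shocks.

### 1.3 Results: a matching algorithm

**Theorem 1.4.** *There is an algorithm that, given $k,\sigma,p$ and $d$, has steady-state regret $\tilde O(\rho)$ on every admissible volatility sequence.*

The algorithm keeps nested sets of arms, one for each dyadic distance from the best arm. It re-examines a set when a random *alarm* rings, at a rate driven by the $p$-th power of the increments it sees. It changes arms in such a way that no round's volatility goes unmeasured. Before rescanning a large set, it tests a small panel of its arms; this gives the optimal dependence on $k$.

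Solving $\theta=2$ for $p$ shows exactly how far the original guarantee extends.

**Corollary 1.5.** *For fixed $k,p,d$, the minimax regret is $\tilde O(\sigma^2)$ if and only if $p\ge\frac12\big(4-d+\sqrt{d^2+16}\big)$.*

The threshold is about $3.56$ for $d=1$, and it is $3$ for $d=3$. For $p=2$ the exponents are $\frac65,\frac43,\frac{10}7,\dots$ as $d=1,2,3,\dots$, so no fixed block length suffices.

A constant sequence is admissible with $p=4$. Hence Theorem 1.4 also gives regret $\tilde O(k\sigma^2)$ for every $k$ when all arms have the same constant volatility. For such arms this answers a question of Slivkins and Upfal about the range $k\ge\sigma^{-1/2}$.

### 1.4 Extensions and open questions

Two further results locate the source of the loss. If $\sigma_t$ is announced after round $t$, the minimax regret is $\tilde\Theta(\sigma\min(1,k\sigma))$ for all $p$ and $d$. If it is not announced, the rate $\tilde O(\rho)$ can be achieved without knowing $p$, and knowing only a positive lower bound on $\sigma$.

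We do not determine the logarithmic factors. We also leave open the range $p<2$, blocks whose boundaries are unknown, and the version with noisy feedback.

### 1.5 Organization of the paper

Section 2 collects facts about the states. Section 3 proves Theorem 1.3, Section 4 proves Theorem 1.4, and Section 5 proves the extensions.

## 2 Preliminaries

The map $f$ is even and 2-periodic. Hence, given everything up to round $t'<t$, the state $\mu_i(t)$ is distributed as $f(\mu_i(t')+sZ)$, where $s^2=\sum_{t'<u\le t}\sigma_u^2$ and $Z$ is standard normal. Let $\varphi_s$ be the density of $sZ$. Let $\Gamma(t)$ be the gap between the two largest states in round $t$.

**Claim 2.1.** *For $x\in[0,1]$ and $s>0$, let $X_x=f(x+sZ)$.*

*(a) The density of $X_x$ at $y\in(0,1)$ lies between $\varphi_s(y-x)$ and $2/\min(s,1)$. In particular, $\Pr[\,|X_x-y|\le\delta\,]\le4\delta/\min(s,1)$ for all $y$ and all $\delta>0$.*

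*(b) $\int_0^1(x-\mathbb EX_x)_+\,dx\le s^2/2$.*

*(c) For $a\ge0$ we have $\frac12\min(1,ka)\le\Pr[\Gamma(t)\le a]\le\min(1,ka)$.*

*Proof.* (a) The density is $\sum_{m\in\mathbb Z}\varphi_s(y-x+2m)+\sum_{m\in\mathbb Z}\varphi_s(-y-x+2m)$. By unimodality each sum is at most $\varphi_s(0)+\frac12$.

(b) We have $f(y)\ge y-2(y-1)_+$ for all real $y$. So $x-\mathbb EX_x\le2\,\mathbb E(x-1+sZ)_+$, and the integral is at most $\mathbb E(sZ)_+^2=s^2/2$.

(c) For $a\le1$, a spacing of $k$ uniform points exceeds $a$ with probability $(1-a)^k$. □

## 3 The lower bound

We first record the bound for constant volatility. The argument is that of Slivkins and Upfal, written so as to cover all $k$.

**Lemma 3.1.** *If $\sigma_t\equiv\sigma$, every algorithm has expected regret $\Omega(\sigma\min(1,k\sigma))$ in every round.*

*Proof.* Condition on the past and on the arm $i$ chosen in round $t$. Suppose $\Gamma(t-1)\le\sigma$, so that some arm $j\ne i$ has $\mu_j(t-1)\ge\mu_i(t-1)-\sigma$. Put $z=\min(\mu_i(t-1),1-3\sigma)$.

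The interval $[z,z+\sigma]$ lies within $3\sigma$ of $\mu_i(t-1)$. The interval $[z+2\sigma,1]$ contains an interval of length $\sigma$ that lies within $4\sigma$ of $\mu_j(t-1)$. By Claim 2.1(a) and independence, $\mu_j(t)\ge\mu_i(t)+\sigma$ with constant probability. Now apply Claim 2.1(c). □

This proves Theorem 1.3 if $\theta=2$ or if $k\sigma$ is at least a constant. So assume that $\theta=\frac{p(p+d)}{2p+d}<2$, and that $k\sigma$ is below a small constant depending on $p$ and $d$.

**The construction.** Define
$$h=\frac1{8k},\qquad q=\big(4(h/\sigma)^p\big)^{1/(2p+d)},\qquad \varepsilon=\frac hq,\qquad M=2\lceil q^p\rceil,\qquad \tau=d\lceil q^{p+d}\rceil .$$
Then $\tau=\Theta((h/\sigma)^\theta)$. Since $\theta<2$ and $h/\sigma$ is large,
$$d\varepsilon\le h/4,\qquad \sigma\sqrt\tau\le h/4,\qquad \tau\ge2d. \tag{3.1}$$

Divide time into *slots* of $\tau$ rounds, and group the slots into *periods* of $M$ slots. In each period choose one slot uniformly and independently at random. The first block of the chosen slot has volatility $h$; this is the shock. The first block of every other slot has volatility $\varepsilon$; these are the decoys. All remaining rounds have volatility $\sigma/2$.

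Every outcome is admissible. Indeed $h^p\le M\varepsilon^p$, so the average of $\sigma_t^p$ over a period is at most
$$(\sigma/2)^p+2d\varepsilon^p/\tau\ \le\ \sigma^p/4+2h^pq^{-2p-d}\ <\ \sigma^p .$$

**Lemma 3.2.** *In every slot in the first half of a period, every algorithm has expected total regret $\Omega(h)$. The expectation includes the choice of the sequence.*

**Proof of Theorem 1.3.** By Lemma 3.2, the expected average regret over the first $n$ periods is $\Omega(h/\tau)=\Omega(k^{\theta-1}\sigma^\theta)$, uniformly in $n$. Average regret is at most 1. So by the reverse Fatou lemma, for some sequence the limit superior of the expected average regret is $\Omega(k^{\theta-1}\sigma^\theta)$. The steady-state regret on that sequence is at least as large. □

### 3.1 Proof of Lemma 3.2

Fix the slot. Call the states just before it *typical* if the largest lies in $[1-3h,1-2h]$ and the second largest lies in $[1-6h,1-5h]$. For every volatility sequence, this has probability at least
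$$k(k-1)h^2(1-6h)^{k-2}\ \ge\ \tfrac1{128}\cdot\tfrac14 .$$
With probability at least $\frac12$, no earlier slot of the period holds the shock.

Condition on both events, on all earlier states and volatilities, and on the algorithm's coins. The slot now holds the shock with probability between $1/M$ and $1/2$. Write $P_h$ for the law of the slot if it does, and $P_\varepsilon$ if it does not.

Call the two best arms at the start of the slot 1 and 2, in this order. Number the rounds of the slot $1,\dots,\tau$, and let $y=(y_0,\dots,y_\tau)$ be the path of arm 1. Let $\mathcal S$ be the event that the algorithm plays arm 1 throughout the slot.

Until the algorithm leaves arm 1, it sees only $y$. Therefore $\mathcal S$ is determined by $y$. Outside $\mathcal S$, the first round in which another arm is played, and the identity of that arm, are also determined by $y$. Under each of the two laws, the other arms are independent of $y$.

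Let $\mathcal C$ be the event that arm 1 is *calm*:
$$|y_t-y_{t-1}|\le\varepsilon\ \ \text{for } 1\le t\le d,\qquad |y_t-y_d|\le h/4\ \ \text{for } d<t\le\tau .$$
On $\mathcal C$, by (3.1), we have $|y_t-y_0|\le h/2$ for all $t$. Under $P_\varepsilon$, each of the first $d$ conditions has conditional probability at least $\frac12$. The remaining ones hold together with conditional probability at least $\frac34$, by Kolmogorov's inequality and (3.1). Hence
$$P_\varepsilon(\mathcal C)\ge2^{-d-1}. \tag{3.2}$$

*Exploring after a decoy is costly.* Fix $y\in\mathcal C\setminus\mathcal S$. Suppose the algorithm first leaves arm 1 in round $t$, for arm $j$. Under $P_\varepsilon$,
$$\mathbb E[\mu_j(t)\mid y]\ \le\ 1-5h+\sqrt{d\varepsilon^2+\sigma^2\tau/4}\ \le\ 1-\tfrac92h,$$
whereas $y_t\ge1-\frac72h$. So the conditional expected regret is at least $h$.

*Staying after a shock is costly.* Fix $y\in\mathcal C\cap\mathcal S$ and a round $t\ge d$. Under $P_h$, the variance that arm 2 has accumulated in the slot by round $t$ lies in $[h^2,(d+1)h^2]$. It started within $6h$ of every point of $[1-h,1]$. By Claim 2.1(a), it lies in $[1-h,1]$ with probability at least some $c>0$ depending only on $d$. Meanwhile $y_t\le1-\frac32h$. So the conditional expected regret in the slot is at least $ch\tau/4$.

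*A shock can look like a decoy.* On $\mathcal C$, Claim 2.1(a) shows that each of the first $d$ transitions of $y$ has density at least $\varphi_h(h)\ge1/(5h)$ under $P_h$, and at most $2/\varepsilon$ under $P_\varepsilon$. The later transitions have the same densities under both laws. Thus
$$P_h(\mathcal C\cap\mathcal S)\ \ge\ (10q)^{-d}\,P_\varepsilon(\mathcal C\cap\mathcal S).$$

Regret is nonnegative, so the conditional expected regret in the slot is at least
$$\frac h2\,P_\varepsilon(\mathcal C\setminus\mathcal S)\ +\ \frac{ch\tau}{4M(10q)^d}\,P_\varepsilon(\mathcal C\cap\mathcal S).$$
Since $\tau\ge Mq^d/4$, both coefficients are $\Omega(h)$. The lemma follows from (3.2). □

**Remark 3.3.** The proof conditions on the whole past. So the bound holds even if all earlier states and volatilities are revealed at the start of each slot.

## 4 A matching algorithm

We begin with three reductions.

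- We may assume $p\le4$. A sequence admissible for $p>4$ is admissible for $p=4$ by Jensen's inequality, and $\theta=2$ in both cases.
- We may assume $k\le1/\sigma$. Otherwise use only $\lfloor1/\sigma\rfloor$ arms; the best of them has expected state at least $1-\sigma$.
- We may assume that $\sigma$ is below a small constant, since otherwise there is nothing to prove.

Thus $\rho=k^{\theta-1}\sigma^\theta\ge k\sigma^2$. Constants in this section depend only on $d$.

**Parameters.** Let $N=\lceil\sigma^{-2}\rceil$ and $L=\lceil c_0\log\frac1\sigma\rceil$, where $c_0$ is a large constant. Put
$$a_j=2^{-j},\qquad \eta_j=a_j/L,\qquad b_j=a_j/L^2,\qquad \tau_j=(b_j/\sigma)^\theta .$$
Let $J$ be the largest $j$ with $b_j\ge\sigma$. Then $1\le J\le L$ and $a_J<2L^2\sigma$. The *levels* are $0,\dots,J-1$. Level $j$ is *coarse* if $ka_j>1$, and *fine* otherwise. Since $\min(1,x)\le x^{\theta-1}$,
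$$a_j\min(1,ka_j)/\tau_j\ \le\ L^4\rho. \tag{4.1}$$

The algorithm restarts after each *phase*. A phase consists of *steps* $0,1,\dots,N$, each three blocks long. Step 0 plays arm $i_0=1$ throughout. Before each step $n\ge1$ the algorithm selects an arm $i_n$.

**Definition 4.1.** Number the rounds of step $n\ge1$ as $1,\dots,3d$. The algorithm plays $i_{n-1}$ in rounds $1,\dots,d-1$ and in round $d+1$. It plays $i_n$ in all other rounds. The *observation* of the step is the state of $i_n$ in the last round.

The look back in round $d+1$ ensures that changing arms leaves no gap in the measurements. In rounds $d+1$ and $d+2$, the played arm was also played two rounds earlier. In every other round except round $d$, it was also played one round earlier. The *reading* of a round other than $d$ is the absolute change in the played arm's state over these two rounds or this one round, respectively.

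**Definition 4.2.** The *signal* $Y_n$ is the largest reading in step $n$. Let $U_n$ be an independent uniform sample from $[0,1]$. Step $n$ has an *alarm at level $j$* if
$$U_n\le\big(1+(Y_n/\sigma)^p\big)/\tau_j .$$

Since $\tau_j$ decreases in $j$, an alarm at one level is also an alarm at every larger level.

Level $j$ receives a set of arms $S_j$ and *issues* a subset $S_{j+1}$. The set $S_j$ is *small* if $|S_j|\le L$, and *large* otherwise. Given one observation for each arm of $S_j$, to *filter* $S_j$ is to keep the arms whose observation is within $a_j/4$ of the largest one.

**Definition 4.3.** Level $j$ has at most one *task* at a time, of one of the following kinds.

- *Survey (large sets only).* Choose a *panel* of $L$ arms of $S_j$ and observe each, recording its *reference value*. Then observe every arm of $S_j$. Then start a check.
- *Check of a large set.* Observe the panel again, in the same order. If some arm is more than $\eta_j/8$ from its reference value, the check *fails* and a new survey starts. Otherwise it *passes*. If it passes and is the first check completed since the survey, filter $S_j$ by the survey's observations of $S_j$ and issue the result.
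- *Check of a small set.* Observe every arm of $S_j$, filter, and issue the result. Such a check always passes.

After a passed check the level has no task. Whenever a set $S_j$ is issued, all levels $j,j+1,\dots$ drop their tasks and their old sets. Level $j$, if $j<J$, then starts a check if $S_j$ is small and a survey if it is large.

**Algorithm 4.4.** *After step 0, issue $S_0=\{1,\dots,k\}$. In each step $n=1,\dots,N$:*

1. *If some level has a task, serve the smallest such level: let $i_n$ be the next arm that its task must observe. Otherwise let $i_n$ be an arm of $S_J$.*
2. *Play the step, and pass the observation to the level being served, if any.*
3. *Every level that holds a set, is not conducting a survey, and has an alarm in this step starts a new check, dropping any unfinished one.*

Unspecified choices go to the smallest index. The sets held at any time are nested, and if $S_j$ is absent then some level below $j$ has a task. Filtering with halving thresholds is standard for static bandits (e.g., Auer and Ortner, 2010).

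We analyze one phase. Let $t_n$ be the last round of step $n$. *Time $n$* is the moment at which step $n$ has been fully processed, and $\mathcal F_n$ is the history of all states and coins up to then. Let $s_n$ be the largest volatility in step $n$, and put
$$V(m,n)=\sum_{t_m<t\le t_n}\sigma_t^2,\qquad w_n=1+(s_n/\sigma)^p,\qquad W=\sum_{n=1}^Nw_n .$$
These quantities are deterministic. Since $x^2\le1+x^p$ for $x\ge0$,
$$V(0,N)\le3d\,\sigma^2W,\qquad \sigma^2W\ge\sigma^2N\ge1. \tag{4.2}$$

**Definition 4.5.** Let $u_j(n)$ be the largest $m\in\{0,\dots,n-1\}$ with $V(m,n)>\eta_j^2$, if there is one. Level $j$ is *late* at time $n$ if $u_j(n)$ exists and none of the steps $u_j(n)+1,\dots,n$ has an alarm at level $j$.

The next lemma is where the value of $\theta$ comes from.

**Lemma 4.6 (The Alarm Lemma).** *For each level $j$ there are deterministic numbers $\pi_j(n)\ge0$ with $\sum_{n<N}\pi_j(n)=O(LW/\tau_j)$ such that, whenever $u_j(n)$ exists,*
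$$\Pr[\text{level } j\text{ is late at time } n\mid\mathcal F_{u_j(n)}]\le\pi_j(n).$$

Following Slivkins and Upfal, we isolate a likely event on which the remaining arguments are deterministic.

**Definition 4.7.** The phase is *regular* if the following hold.

(i) For every arm $i$ and all rounds $t_0\le t'<t\le t_N$, we have $|\mu_i(t)-\mu_i(t')|^2\le L\sum_{t'<u\le t}\sigma_u^2$.

(ii) For all $n\le N$ and $j\le J$, every interval of length $a_j$ contains the states $\mu_i(t_n)$ of at most $L\max(1,ka_j)$ arms.

(iii) Suppose level $j$ records the last reference value of a panel in step $m$, and $m'\in[m,N-L]$ satisfies $V(m,m')>\eta_j^2$. Then for some $l\le L$, the $l$-th panel arm is more than $\eta_j/8$ from its reference value in round $t_{m'+l}$.

**Claim 4.8.** *The phase is regular with probability at least $1-\sigma^2$.*

*Proof.* Each inequality in (i) fails with probability at most $2e^{-L/2}$. For (ii) it suffices to consider the intervals $[la_j,(l+2)a_j]$ with $0\le l<2^j$. By the binomial tail bound, each is overfull with probability at most $(2e/L)^L$.

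For (iii), fix $j,m,m'$ and condition on $\mathcal F_m$. The $L$ states in question are independent. By Claim 2.1(a), each is within $\eta_j/8$ of its reference value with probability at most $\frac12$, so the failure probability is at most $2^{-L}$.

The number of events is polynomial in $1/\sigma$, so a union bound suffices when $c_0$ is large. □

Let $R_n=\Delta_{i_{n+1}}(t_n)$ be the gap of the selected arm at the moment of selection. Let $A_j$ be the number of steps with an alarm at level $j$, and let $T_j$ be the number of steps that serve level $j$.

**Lemma 4.9 (The Deterministic Lemma).** *In a regular phase:*

*(a) Let $j\le J$ and $n<N$. If at time $n$ no level below $j$ has a task or is late, then $R_n\le a_j\,\mathbf 1\{\Gamma(t_n)\le a_j\}$.*

*(b) Every coarse level $j$ has $T_j=\tilde O(A_j+k\sigma^2W/a_j)$.*

*(c) If step $n+1$ serves a fine level $j$, then one of the steps $\max(1,n-JL+1),\dots,n$ serves a coarse level or has an alarm at level $j$.*

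We first deduce the theorem from the two lemmas.

**Proof of Theorem 1.4.** The main estimate is
$$\sum_{n<N}\mathbb E[R_n]=\tilde O(\rho W). \tag{4.3}$$
Irregular phases contribute at most $\sigma^2N\le\rho W$, so consider a regular phase. There $Y_m\le\sqrt{2L}\,s_m$, and hence an alarm at level $j$ in step $m$ implies
$$U_m\le4L^2w_m/\tau_j. \tag{4.4}$$
The event (4.4) is independent of all states.

For each $n$, let $j$ be the smallest level that has a task or is late at time $n$, and let $j=J$ if there is none. Lemma 4.9(a) applies with this $j$. We split the sum in (4.3) into four cases.

*Case 1: $j=J$.* By Claim 2.1(c) the contribution is at most $Nka_J^2=\tilde O(k\sigma^2W)$.

*Case 2: level $j$ is late.* Let $u=u_j(n)$. We claim that $R_n>0$ implies $\Gamma(t_u)\le2a_j$. This is trivial for $j=0$.

For $j\ge1$, the steps $u+1,\dots,n$ have no alarm at level $j-1$ either. That level is not late, so $V(u,n)\le\eta_{j-1}^2$. By regularity, every state moves by at most $\sqrt L\,\eta_{j-1}\le a_j/2$ between $t_u$ and $t_n$. Since $R_n>0$ gives $\Gamma(t_n)\le a_j$, the claim follows.

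The event $\Gamma(t_u)\le2a_j$ belongs to $\mathcal F_u$. By Claim 2.1(c), Lemma 4.6 and (4.1), level $j$ contributes at most
$$2a_j\min(1,ka_j)\sum_n\pi_j(n)=\tilde O(\rho W).$$

*Case 3: level $j$ is coarse and is served in step $n+1$.* These times contribute at most $a_jT_j$. By Lemma 4.9(b), (4.4) and (4.1), its expectation over regular phases is
$$\tilde O(a_jW/\tau_j+k\sigma^2W)=\tilde O(\rho W).$$

*Case 4: level $j$ is fine and is served in step $n+1$.* Apply Lemma 4.9(c). If a coarse level $l$ was served in the window, charge $R_n\le a_j\le a_l$ to that step. Each step is charged at most $JL$ times. So the total is at most $JL\sum_{l\text{ coarse}}a_lT_l$, which we bounded in Case 3.

Otherwise (4.4) holds for some step $m$ in the window. This event is independent of $\Gamma(t_n)$. Summing over $n$ and $m$, level $j$ contributes at most
$$a_j\cdot ka_j\cdot JL\cdot4L^2W/\tau_j=\tilde O(\rho W).$$

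Adding over the $J$ levels proves (4.3).

We now pass from $R_n$ to the actual regret. The selection $i_n$ is $\mathcal F_{n-1}$-measurable. It is played in at most $3d$ predetermined rounds $t$, all in steps $n$ and $n+1$. The expected maximal state does not depend on the round. So by Claim 2.1(b),
$$\mathbb E[\Delta_{i_n}(t)]-\mathbb E[R_{n-1}]\ \le\ \sum_{i=1}^k\mathbb E\Big[\big(\mu_i(t_{n-1})-\mathbb E[\mu_i(t)\mid\mathcal F_{n-1}]\big)_+\Big]\ \le\ \frac k2\sum_{t_{n-1}<u\le t}\sigma_u^2 .$$
By (4.2) and (4.3), the expected regret of the phase is at most
$$6d+3d\sum_{n<N}\mathbb E[R_n]+3dk\,V(0,N)=\tilde O(\rho W).$$

Finally, take a window of $T$ rounds. The values of $W$ for the phases inside it add up to at most $\sum_t\big(1+(\sigma_t/\sigma)^p\big)\le(2+o(1))T$, uniformly in the position of the window. The at most two incomplete phases cost $O(N)=o(T)$. □

### 4.1 Proof of The Alarm Lemma

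We first show that a turbulent block is unlikely to give a small signal.

**Claim 4.10.** *If $s_n>0$, then $\Pr[Y_n\le y\mid\mathcal F_{n-1}]\le\big(4y/\min(s_n,1)\big)^d$ for all $y>0$.*

*Proof.* One of the three blocks of step $n$ has volatility $s_n$. If it is the second or the third, take the $d$ readings in that block. If it is the first, take the readings of rounds $1,\dots,d-1$ and $d+1$.

Expose these readings in order, each time conditioning on all earlier rounds. In the case of the first block, condition only up to round $d-1$ for the last reading. Each reading then involves a fresh Gaussian increment of variance at least $s_n^2$. Apply Claim 2.1(a) $d$ times. □

Fix a level $j$ and write $\tau=\tau_j$, $b=b_j$. The definition of $\theta$ gives two inequalities:
$$\sigma^2\tau\le b^2,\qquad (\sigma/b)^{p+d}\le\tau^{-2-d/p}. \tag{4.5}$$
Put $\pi_j(n)=0$ if $u_j(n)$ does not exist. Otherwise let $I=\{u_j(n)+1,\dots,n\}$. We bound the probability, given $\mathcal F_{u_j(n)}$, that no step in $I$ has an alarm at level $j$. The following division into cases is deterministic.

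*The interval is long: $|I|>L\tau$.* Each step has an alarm with conditional probability at least $1/\tau$. Take $\pi_j(n)=e^{-L}$.

*The variance is spread out: $s_m<b$ for all $m\in I$.* If $s_m>0$, then $Y_m>s_m/8$ with conditional probability at least $\frac12$, by Claim 4.10. By (4.5),
$$\big(1+(Y_m/\sigma)^p\big)/\tau\ \ge\ Y_m^2/b^2 .$$
So step $m$ has an alarm with conditional probability at least $s_m^2/(128b^2)$. Moreover $\sum_{m\in I}s_m^2>\eta_j^2/(3d)=L^2b^2/(3d)$. The probability of no alarm is therefore at most $\exp(-L^2/(384d))\le e^{-L}$. Take $\pi_j(n)=e^{-L}$.

*There is a recent shock: $|I|\le L\tau$ and $s_m\ge b$ for some $m\in I$.* If step $m$ has no alarm then $Y_m\le\sigma\tau^{1/p}$. By Claim 4.10 we may take $\pi_j(n)=(4\sigma\tau^{1/p}/b)^d$.

At most $W(\sigma/b)^p$ steps $m$ have $s_m\ge b$, and each of them puts at most $L\tau$ times $n$ into the last case. By (4.5),
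$$\sum_n\pi_j(n)\ \le\ Ne^{-L}+4^dLW\,\tau^{1+d/p}(\sigma/b)^{p+d}\ \le\ Ne^{-L}+4^dLW/\tau .$$
Since $N\le W$ and $e^{-L}\le\sigma^2\le1/\tau$, the lemma follows. □

### 4.2 Proof of The Deterministic Lemma

We use two consequences of the scheduling rule.

First, if no level up to $j$ has a task, this remains true until a step with an alarm at level $j$.

Second, a completed check occupies consecutive steps. Indeed, when it is first served, no smaller level has a task. A smaller level can acquire one only through an alarm, which would also make this level drop the check.

The second fact and Definition 4.7(iii) give the following.

**Claim 4.11.** *In a regular phase, suppose a check of a large set $S_j$ occupies steps $m'+1,\dots,m'+L$ and passes. Then the preceding survey observed $S_j$ at times in an interval $(m,m']$ with $V(m,m')\le\eta_j^2$.*

Next we bound the sizes of the sets.

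**Claim 4.12.** *In a regular phase, every issued set satisfies $|S_j|\le L\max(1,ka_j)$. In particular, fine levels hold only small sets.*

*Proof.* This is clear for $S_0$ and for subsets of small sets. Suppose $S_{j+1}$ is issued from a large set, and let $m'$ be as in Claim 4.11. Each observation used in filtering is within $\sqrt L\,\eta_j\le a_j/8$ of the arm's state in round $t_{m'}$. In that round the states of $S_{j+1}$ therefore lie in an interval of length $a_j/4+2a_j/8=a_{j+1}$. Apply Definition 4.7(ii). □

**Proof of part (a).** We show by induction on $l\le j$ that $S_l$ contains every arm that is maximal in round $t_n$, and that $\Delta_i(t_n)\le a_l$ for all $i\in S_l$. The case $l=0$ is trivial.

Let $l<j$. Level $l$ has no task, so its last check passed. Say this check was first served in step $m'+1$. None of the steps $m'+1,\dots,n$ has an alarm at level $l$, since that would have started a later check. The level is not late, so $V(m',n)\le\eta_l^2$.

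The current set $S_{l+1}$ was computed from this check if $S_l$ is small, and from the preceding survey if $S_l$ is large. Using Claim 4.11 in the latter case, every observation involved was made at a time $m$ with $V(m,n)\le2\eta_l^2$. So it is within $\sqrt{2L}\,\eta_l\le a_l/8$ of the arm's state in round $t_n$. Filtering therefore keeps every maximal arm, and each kept arm has gap at most $a_l/4+2a_l/8=a_{l+1}$. This completes the induction.

The sets are nested, so $i_{n+1}\in S_j$ and $R_n\le a_j$. If $R_n>0$, then $\Gamma(t_n)\le R_n\le a_j$. □

**Proof of part (b).** Let $Q_l$ and $C_l$ count the surveys and checks started at level $l$, with $Q_{-1}=C_{-1}=1$.

If a check at level $l$ fails, then by Definition 4.7(i) a variance of at least $\eta_l^2/(64L)$ has accumulated since the survey began. These time spans are disjoint for different failures. By (4.2), level $l$ has $\tilde O(\sigma^2W/a_l^2)$ failures.

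A survey starts only after a failure or on receipt of a large set. The latter happens at most $Q_{l-1}$ times. Hence $Q_l=\tilde O(\sigma^2W/a_l^2)$.

A check starts only on an alarm, after a survey, or on receipt of a set. So $C_l\le A_l+Q_l+C_{l-1}$. Since $A_l\le A_j$ for $l\le j$, we get $C_j=\tilde O(A_j+\sigma^2W/a_j^2)$.

A check takes at most $L$ steps. At a coarse level a survey takes at most $2Lka_j$ steps, by Claim 4.12. Thus $T_j\le LC_j+2Lka_jQ_j$, and the bound follows because $1/a_j<k$. □

**Proof of part (c).** Step 1 serves level 0, which is coarse. So we may assume $n>JL$. Suppose that none of the steps $n-JL+1,\dots,n$ serves a coarse level or has an alarm at level $j$.

By the first scheduling fact, some level up to $j$ has a task at each of the times $n-JL,\dots,n$. So all $JL+1$ steps $n-JL+1,\dots,n+1$ serve fine levels up to $j$.

By Claim 4.12 these levels hold small sets. Once such a level is served, it completes its check within $L$ steps. After that, neither it nor any smaller level is served again in this range. This accounts for at most $JL$ steps, a contradiction. □

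## 5 Extensions

The loss in Theorem 1.3 comes from not seeing the volatility, rather than from its variation.

**Theorem 5.1.** *If $\sigma_t$ is announced after round $t$, then for all $p\ge2$ and $d\ge1$ the minimax regret is $\tilde\Theta(\sigma\min(1,k\sigma))$.*

*Proof.* Lemma 3.1 gives the lower bound. For the upper bound, every admissible sequence is also admissible for $p=2$, $d=1$. Run Algorithm 4.4 with these values, but with $\theta=2$ and with the signal $Y_n=s_n$.

In the proof of Lemma 4.6, the first two cases still hold, since now $Y_m>s_m/8$ whenever $s_m>0$. In the third case $(Y_m/\sigma)^2\ge\tau_j$, so the alarm is certain and we may take $\pi_j(n)=0$. The rest of Section 4 uses only $\theta\in[1,2]$ and the bound $Y_n\le\sqrt{2L}\,s_n$. □

The static parameters can still be learned. We use the bandit-over-bandit device of Cheung et al. (2022), with the following guarantee for EXP3 (Auer et al., 2002). Given $K$ actions, a known horizon $T$, and rewards in $[0,1]$ fixed in advance, its expected total reward is within $O(\sqrt{TK\log K})$ of that of the best action.

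**Theorem 5.2.** *Fix $k$, $d$ and $\sigma_{\min}\in(0,\frac13]$. There is one algorithm that, for every $p\ge2$ and $\sigma\in[\sigma_{\min},\frac13]$, has steady-state regret $\tilde O(\rho)$ on every admissible sequence.*

*Proof.* Consider the pairs $(\sigma',p')$ where $\sigma'=2^{-l}/3\ge\sigma_{\min}$ for an integer $l\ge0$, and $p'$ lies in a finite grid of $[2,4]$. The grid contains both endpoints and has mesh at most $1/\log(1/\sigma_{\min})$. Let $K$ be the number of pairs.

Rounding $\sigma$ up and $\min(p,4)$ down to such a pair preserves admissibility. It increases $\rho$ by at most a constant factor, because $\theta$ is 1-Lipschitz in $p$.

Divide time into frames whose length is a common multiple of the $K$ phase lengths. In each frame, EXP3 picks a pair and runs the corresponding algorithm from Theorem 1.4. Its reward is the average reward in the frame.

Phases use no information from earlier phases. So, given the states and the coins of the $K$ algorithms, the table of frame rewards is fixed in advance. Restart EXP3 every $T$ frames, with $T$ so large that its regret per frame is at most $\sigma_{\min}^2\le\rho$. The steady-state regret then exceeds that of the rounded pair's algorithm by at most $\rho$. □

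## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

T. E. J. Behrens, M. W. Woolrich, M. E. Walton, and M. F. S. Rushworth. Learning the value of information in an uncertain world. *Nature Neuroscience*, 10:1214–1221, 2007.

O. Besbes, Y. Gur, and A. Zeevi. Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316, 2014.

Q. Chen, N. Golrezaei, and D. Bouneffouf. Non-stationary bandits with auto-regressive temporal dependency. In *NeurIPS*, 2023. arXiv:2210.16386.

W. C. Cheung, D. Simchi-Levi, and R. Zhu. Hedging the drift: Learning to optimize under non-stationarity. *Management Science*, 68(3), 2022. arXiv:1903.01461.

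P. K. Clark. A subordinated stochastic process model with finite variance for speculative prices. *Econometrica*, 41(1):135–155, 1973.

A. Garivier and E. Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.

J. Komiyama, E. Fouché, and J. Honda. Finite-time analysis of globally nonstationary multi-armed bandits. *J. of Machine Learning Research*, 25, 2024. arXiv:2107.11419.

S. Mukherjee and O.-A. Maillard. Distribution-dependent and time-uniform bounds for piecewise i.i.d. bandits. Preprint, 2019.

P. Piray. Not all uncertainty is alike: volatility, stochasticity, and exploration. arXiv:2605.19215, 2026.

A. Slivkins. Contextual bandits with similarity information. *J. of Machine Learning Research*, 15:2533–2568, 2014.

A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. In *21st Conf. on Learning Theory (COLT)*, 2008. Revised March 2023.
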